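# A short convergence proof for a corrected conic approximation algorithm with linear complementarity constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper gives an elementary convergence proof for a corrected form of the conic approximation algorithm of Zhou, Fang and Xing for quadratic programs with linear complementarity constraints. As in their theorem, the program is assumed feasible and its linear constraints are assumed to define a bounded set. The theorem is false for the algorithm as printed. We therefore put the linear constraints into each subproblem and remove the stopping test based on box width, and we show by examples that neither change is enough alone. The full conclusion then follows from one trace inequality and compactness. Under the same assumptions, we identify the limit of the uncorrected bounds and give a stopping test with which the corrected algorithm returns a feasible $\epsilon$-optimal solution.

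**Keywords** Conic approximation · Linear complementarity constraints · Branch-and-bound

**Mathematics Subject Classification** 90C26 · 90C33 · 90C22

## 1 Introduction

Linear complementarity constraints model equilibrium conditions and binary decisions. We consider the problem

$$
V_{\rm QLCP}=\min\Big\{q(x)=\tfrac12x^TQx+f^Tx+c \;\Big|\; x\in F_{\rm LCP}\Big\}, \tag{QLCP}
$$

where $Q\in\mathbb R^{n\times n}$ is symmetric and possibly indefinite, $f\in\mathbb R^n$ and $c\in\mathbb R$. For $A\in\mathbb R^{n\times n}$ and $b\in\mathbb R^n$, the feasible set is given by

$$
P=\{x\mid x\ge0,\ Ax+b\ge0\},\qquad g(x)=x^T(Ax+b),\qquad F_{\rm LCP}=\{x\in P\mid g(x)\le0\}.
$$

Since $g\ge0$ on $P$, the last inequality is the usual condition $g(x)=0$.

We write $U\cdot W=\operatorname{tr}(U^TW)$, and $Z\succeq0$ when $Z$ is symmetric positive semidefinite. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. The length of the longest edge of a box $B$ is $h(B)$.

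Global methods for problems of this type include those of Liu and Zhang [7] and, for convex objectives, Bai et al. [1] and Zhou and Xu [13]. Zhou, Fang and Xing [12] proposed a conic approximation algorithm for (QLCP), building on the cones of Sturm and Zhang [11] and the adaptive approximation of Lu et al. [8]. It covers boxes by ellipsoids, solves a semidefinite relaxation, and bisects a "sensitive" box.

Their main result [12, Theorem 10] assumes that $F_{\rm LCP}\ne\emptyset$ and that $P$ is bounded. It asserts that, for each $\epsilon>0$, the algorithm either returns an optimal solution or reaches a relaxation value within $\epsilon$ of $V_{\rm QLCP}$.

**This statement is false for the algorithm as printed**, so we cannot prove it literally. The argument in [12] takes a feasible point in the sensitive box, and there may be none. We make two corrections.

1. The constraints $x\ge0$ and $Ax+b\ge0$ are imposed in every subproblem. They occur in the semidefinite relaxation of [12, Sect. 2], but not in the relaxation used by the algorithm.
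2. The test that stops the algorithm when the sensitive box is narrow is removed. Its threshold ignores the conditioning of the constraints.

If either correction is omitted, the statement remains false. With both, we prove its full conclusion under its original hypotheses.

The idea is that the ellipsoidal constraint alone forces the matrix variable towards rank one as the box shrinks. Feasibility is then needed only in the limit. The proof uses no representation theorem for cones, no rank-one decomposition, no interior-point condition and no modulus of continuity. It invokes no lemma of [12].

Passing to a limit along shrinking sets of least lower bound is the classical branch-and-bound argument; see Horst and Tuy [4]. The closest ellipsoidal version we know is due to Hager and Phan [3, Theorems 3.1 and 5.1]. They also bound the relaxation error by a squared diameter, but their subproblems retain the exact feasible set. Kirst et al. [5] and Füllner et al. [2] study the termination difficulty caused by boxes that may contain no feasible point. Our contribution is to reduce the conic algorithm directly to the classical argument and to identify the corrections it needs. We know of no earlier correction or other proof of the theorem.

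Section 2 rewrites the relaxation. Section 3 proves convergence and then supplies a valid stopping test. Section 4 gives the two counterexamples, and Sect. 5 concludes.

## 2 Conic relaxation and a trace inequality

From now on, $F_{\rm LCP}\neq\emptyset$, $P$ is bounded, and $0<\theta<1$ is fixed. Let $T=[u,v]$ be the smallest box containing $P$.

*Remark 1* If $u_i=v_i$, then [12] substitutes this value for $x_i$ and keeps the constraint $(Ax+b)_i\ge0$, as an equation when $u_i>0$. We include such additional linear constraints in $P$. Our proofs are unaffected, since they need only that $P$ is a polytope on which $x\ge0$ and $Ax+b\ge0$. If every variable is eliminated, the single feasible point is optimal. We may thus assume $u_i<v_i$ for all $i$.

For a box $B$ with center $d$ and edge lengths $s_1,\dots,s_n>0$, the covering ellipsoid of [12] is

$$
H_B=\{x\mid (x-d)^TM(x-d)\le1\},\qquad M=\frac{4\theta}{n}\operatorname{Diag}(s_1^{-2},\dots,s_n^{-2}).
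$$

On $B$ we have $(x-d)^TM(x-d)\le\theta$, so $B\subseteq\operatorname{int}(H_B)$.

The subproblem for $B$ in [12, problem (8)] has a matrix variable $Y\succeq0$ with $Y_{11}=1$. By the Schur complement, these matrices are exactly

$$
Y=\begin{bmatrix}1&x^T\\ x&xx^T+Z\end{bmatrix},\qquad Z\succeq0.
$$

In the variables $(x,Z)$, the subproblem is

$$
\begin{aligned}
V(B)=\min\quad & q(x)+\tfrac12Q\cdot Z\\
\text{s.t.}\quad & g(x)+A\cdot Z\le0,\\
&(x-d)^TM(x-d)+M\cdot Z\le1,\\
& Z\succeq0,\quad x\in C.
\end{aligned}\tag{1}
$$

The printed subproblem has $C=\mathbb R^n$, and the corrected one has $C=P$. Both are semidefinite programs, and we treat them together. We set $V(B)=+\infty$ when (1) is infeasible.

Since $M\succeq \frac{4\theta}{n\,h(B)^2}I$, the second constraint and $Z\succeq0$ give

$$
\|x-d\|^2+\operatorname{tr}Z\le\frac{n}{4\theta}\,h(B)^2. \tag{2}
$$

In particular, the feasible set of (1) is compact, so the minimum is attained whenever that set is nonempty.

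*Remark 2* The problem (QLCP-Relax) of [12] combines the subproblems. It has one block $Y^i\succeq0$ for each box, subject to the homogenized constraints of that box, with $\sum_iY^i_{11}=1$. If $Y^i_{11}=0$, then the first row and column of $Y^i$ vanish. The remaining submatrix $X\succeq0$ satisfies $M\cdot X\le0$, so $Y^i=0$. Every other block is a positive multiple of a feasible matrix of (1).

The combined problem therefore minimizes a weighted average of objective values of (1). Its value is $\min_BV(B)$, and the nonzero blocks of an optimal solution belong to minimizing boxes. The sensitive box is the box of one such block, so it minimizes $V(B)$.

## 3 Convergence of the conic approximation algorithm

By Remark 2, the algorithm of [12] without its width test takes the following form, in which $L_k$ is the value $V_{\text{QLCP-Relax}}$ at iteration $k$. As in [12], subproblems are solved exactly.

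---

**Algorithm CAA($C$)**

**Initialization:** Start with the list $\{T\}$ and $k=1$.

**Step 1:** Choose a listed box $B_k$ with the least value $L_k=V(B_k)$. Let $(x^k,Z^k)$ solve (1) for $B_k$. If a point $z\in F_{\rm LCP}$ with $q(z)\le\max_{j\le k}L_j$ has been found, return $z$.

**Step 2:** Bisect a longest edge of $B_k$ and replace $B_k$ by its two halves. Discard a half $B$ if $\operatorname{int}(H_B)$ contains no point with $g\le0$. Increase $k$ by one and repeat Step 1.

---

In [12], a rank-one decomposition supplies the candidates $z$ and decides between tied boxes. Our proof allows any candidates and any way of breaking ties.

**Lemma 1** *For each integer $m\ge0$, fewer than $2^{nm}$ iterations have $h(B_k)>2^{-m}h(T)$.*

*Proof* A box with longest edge $h$ has at most $n$ edges longer than $h/2$. Each bisection removes one of them while any remain, so $n$ successive bisections at least halve the longest edge. The boxes in question thus have depth less than $nm$ in the binary tree of bisections. There are fewer than $2^{nm}$ such nodes, and none is chosen twice. $\square$

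We can now prove the main result.

**Theorem 1** *Suppose that $F_{\rm LCP}\ne\emptyset$ and $P$ is bounded. For $C=P$ or $C=\mathbb R^n$, let*

$$
V_C=\min\{q(x)\mid x\in T\cap C,\ g(x)\le0\}.
$$

*Then $L_k\le V_C$ at every iteration of CAA($C$), and $L_k\to V_C$ if the algorithm does not stop.*

*In particular, for every $\epsilon>0$, either CAA($P$) returns an optimal solution of (QLCP), or there is an integer $N_\epsilon>0$ such that $|L_k-V_{\rm QLCP}|\le\epsilon$ for all $k\ge N_\epsilon$.*

*Proof* The set defining $V_C$ is compact and contains $F_{\rm LCP}$, so it has a minimizer $x^*$. A box $B$ containing $x^*$ is never discarded, because $B\subseteq\operatorname{int}(H_B)$. Hence some listed box always contains $x^*$. The pair $(x^*,0)$ is feasible in (1) for that box, so $L_k\le V_C$.

Suppose that the algorithm does not stop. By Lemma 1, $h(B_k)\to0$. By (2), $Z^k\to0$ and $\operatorname{dist}(x^k,T)\to0$. Thus $(x^k)$ is bounded and its accumulation points lie in $T\cap C$. They also satisfy $g\le0$, since $g(x^k)\le-A\cdot Z^k\to0$. Therefore

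$$
\liminf_{k\to\infty} L_k=\liminf_{k\to\infty} q(x^k)\ge V_C,
$$

and $L_k\to V_C$.

Finally, $V_P=V_{\rm QLCP}$ because $P\subseteq T$. A point returned by CAA($P$) is feasible and has value at most $V_P$, so it is optimal. $\square$

*Remark 3* Theorem 1 also tells us when the first correction can be omitted. Since $V_{\mathbb R^n}\le V_{\rm QLCP}$, the conclusion of [12, Theorem 10] holds for CAA($\mathbb R^n$) and every $\epsilon>0$ exactly when $V_{\mathbb R^n}=V_{\rm QLCP}$. This is the case whenever $P=T$, as in binary quadratic programming. We do not consider the special partition of [12, Sect. 3.1].

*Remark 4* The sensitive point $z^k$ of [12] minimizes $q$ among the points of the decomposition. It lies in $H_{B_k}$, and $q(z^k)\le L_k$ because $L_k$ is a weighted average of values of $q$ at those points.

One could also read [12] as choosing $z^k$ among the stored decompositions of all listed boxes. Then $B_k$ has a feasible subproblem but need not attain $L_k=\min_BV(B)$. Theorem 1 holds for this reading too. The two properties of $z^k$ persist, and (2) gives $z^k-x^k\to0$. Hence $\liminf L_k\ge\liminf q(z^k)=\liminf q(x^k)\ge V_C$.

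### 3.1 A stopping test and an iteration bound

This subsection is not needed for Theorem 1. It replaces the width test and the iteration bound of [12, Remark 3].

For $x\in P$, let $S=\{i\mid x_i\le(Ax+b)_i\}$ and define

$$
\ell_x(y)=\sum_{i\in S}y_i+\sum_{i\notin S}(Ay+b)_i,\qquad F_x=\{y\in P\mid \ell_x(y)=0\}.
$$

Every summand is nonnegative on $P$, so $F_x$ is a possibly empty polytope contained in $F_{\rm LCP}$. We add the following test to Step 1 of CAA($P$). It costs one convex quadratic program.

**Gap test:** If $F_{x^k}\ne\emptyset$, let $y^k$ be its point nearest to $x^k$. Return $y^k$ if $q(y^k)-L_k\le\epsilon$.

Let $D$ be the diameter of $P$. Let $\eta$ be the least positive entry of the vectors $y$ and $Ay+b$ as $y$ ranges over the vertices of $P$. Such an entry exists because $P\neq\{0\}$.

The next estimate is a version of known error bounds for complementarity systems [9, 10] and for concave inequalities on polytopes [6]. We include the familiar vertex argument.

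**Lemma 2** *If $x\in P$ and $\sqrt{n\,g(x)}<\eta$, then $F_x\ne\emptyset$ and $\operatorname{dist}(x,F_x)\le D\sqrt{n\,g(x)}/\eta$.*

*Proof* By the Cauchy–Schwarz inequality,

$$
\ell_x(x)=\sum_i\min\{x_i,(Ax+b)_i\}\le\sum_i\sqrt{x_i(Ax+b)_i}\le\sqrt{n\,g(x)}.
$$

Write $x$ as a convex combination of vertices of $P$, and let $\mu$ be the total weight of those outside $F_x$. The affine function $\ell_x$ is at least $\eta$ at each of them, so $\mu\le\ell_x(x)/\eta<1$. Some vertex therefore lies in $F_x$. Moving the weight $\mu$ to that vertex gives a point of $F_x$ within distance $\mu D$ of $x$. $\square$

**Theorem 2** *Suppose that $F_{\rm LCP}\ne\emptyset$ and $P$ is bounded. Put $\kappa=\sqrt{n\|A\|}/\eta$ and $\Lambda=\max_{x\in P}\|Qx+f\|$. Given $\epsilon>0$, choose $\rho>0$ with*

$$
\kappa\rho<1,\qquad \Lambda D\kappa\rho+\tfrac12\|Q\|\rho^2\le\epsilon.
$$

*Then CAA($P$) with the gap test returns a point $y\in F_{\rm LCP}$ with $q(y)\le V_{\rm QLCP}+\epsilon$ within*

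$$
\max\Big\{1,\ \big(h(T)\sqrt{n/\theta}\,/\rho\big)^n\Big\}
$$

*iterations. For a fixed instance and fixed $\theta$, this gives $O(\epsilon^{-n})$ iterations as $\epsilon\to0$.*

*Proof* Any returned point has the stated properties, because every $L_k$ is at most $V_{\rm QLCP}$.

Let $m\ge0$ be the least integer with $2^{-m}h(T)\sqrt{n/(4\theta)}\le\rho$. Then $2^{nm}$ does not exceed the stated bound. Unless the algorithm stops earlier, Lemma 1 and (2) give an iteration $k\le2^{nm}$ with $\operatorname{tr}Z^k\le\rho^2$.

For $Z\succeq0$ and any square matrix $W$ of the same size, $|W\cdot Z|\le\|W\|\operatorname{tr}Z$. Hence $g(x^k)\le\|A\|\rho^2$. By Lemma 2, $y^k$ exists and $\|y^k-x^k\|\le D\kappa\rho$. It follows that

$$
q(y^k)-L_k=q(y^k)-q(x^k)-\tfrac12Q\cdot Z^k\le\Lambda D\kappa\rho+\tfrac12\|Q\|\rho^2\le\epsilon,
$$

so the gap test succeeds. For small $\epsilon$, we may take $\rho$ proportional to $\epsilon$. $\square$

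## 4 Examples

The two examples show that neither correction suffices without the other. Both hold for every $0<\theta<1$.

*Example 1 (the linear constraints are needed)* Take Example 1 of [12], in which

$$
q(x)=-x_1^2-72x_1x_2+14x_2^2+53x_1-28x_2,\qquad
A=\begin{bmatrix}-1&1\\-1&-1\end{bmatrix},\qquad b=\begin{bmatrix}0\\1\end{bmatrix}.
$$

The set $P$ is the triangle with vertices $(0,0)^T$, $(0,1)^T$ and $(\frac12,\frac12)^T$. These are the only feasible points, with values $0$, $-14$ and $-\frac94$. Thus $V_{\rm QLCP}=-14$.

Here $T=[0,\frac12]\times[0,1]$ and $g(x)=x_2-x_1^2-x_2^2$. The corner $\hat x=(\frac12,1)^T$ of $T$ satisfies

$$
g(\hat x)=-\tfrac14,\qquad q(\hat x)=-\tfrac{95}4.
$$

By Theorem 1, the printed relaxation gives $L_k\le-\frac{95}{4}$ at every iteration. The test in Step 1 never succeeds. A sensitive point returned by the width test has value at most $L_k$, so it is infeasible. Both alternatives of [12, Theorem 10] therefore fail for $\epsilon<\frac{39}4$, with or without the width test.

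The value reported for this instance in [12] is $-14.0014$. This suggests that the implementation did impose the linear constraints.

*Example 2 (the width test is invalid)* For $\tau>0$, let

$$
q(x)=(x_2-\tfrac12)^2,\qquad A=-\operatorname{Diag}(1,\tau),\qquad b=(1,\tau)^T.
$$

Then $P=T=[0,1]^2$, $F_{\rm LCP}=\{0,1\}^2$, $V_{\rm QLCP}=\frac14$ and

$$
g(x)=x_1(1-x_1)+\tau x_2(1-x_2).
$$

Take $C=P$ and $0<\epsilon<\frac14$. The width test of [12] stops when $h(B_k)<2\delta_\epsilon/\sqrt n$, where $\delta_\epsilon>0$ is computed from $\epsilon$, $Q$, $f$ and $T$ alone. By Lemma 1, the algorithm with this test stops within $N$ iterations, for some $N$ independent of $\tau$.

Put

$$
p=(0,\tfrac12)^T,\qquad p'=(-\tfrac\tau4,\tfrac12)^T,\qquad Z=\operatorname{Diag}(\tfrac\tau4,0).
$$

Only finitely many boxes can arise from $T$ by at most $N$ bisections. We can therefore choose $\tau$ so small that every such box $B$ containing $p$ satisfies $p'\in\operatorname{int}(H_B)$ and $M\cdot Z\le1-\theta$.

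None of the boxes containing $p$ is discarded, because $g(p')=-\tau^2/16<0$. For each of them, $(p,Z)$ is feasible in (1), because $g(p)+A\cdot Z=0$, and its objective value is $0$. Thus $L_k\le0$ throughout the run, and the test in Step 1 never succeeds.

The width test then returns a sensitive point with $q\le0$. This point has second coordinate $\frac12$, so its distance from $F_{\rm LCP}$ is at least $\frac12$. Again both alternatives fail.

The construction works for every $N$. Hence no iteration bound depending only on $\epsilon$, $\theta$, $q$ and $T$, such as that of [12, Remark 3], can hold.

## 5 Conclusion

For a feasible problem (QLCP) with bounded $P$, the conic approximation algorithm converges once its subproblems contain the linear constraints and its width test is removed. The proof needs only inequality (2), the shrinking of the boxes and compactness. The printed algorithm lacks this guarantee, and its bounds, if iterated indefinitely, converge to the minimum of $q$ over $\{x\in T\mid g(x)\le0\}$. With the gap test, the corrected algorithm finds a feasible $\epsilon$-optimal solution of each fixed instance in $O(\epsilon^{-n})$ iterations.
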